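# A Direct Proof of the Generalization of RLHF under Feature Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yi, Wang, Cui and Liu (2026) study KL-regularized Reinforcement Learning from Human Feedback (RLHF) with a linear reward. Using algorithmic stability, they prove that under feature coverage an empirical stationary point on $n$ prompts has suboptimality $\tilde O(n^{-1/2})$ with high probability. We give a short deterministic proof of this theorem. It uses no stability theorem, concentration inequality or eigenvalue estimate. Under the same assumptions it yields their explicit inequality, improves the rate to $O(n^{-2})$, and removes the condition number. With one further telescoping argument, the method also recovers and improves their rates for Gradient Ascent (GA) and Stochastic Gradient Ascent (SGA).

## 1. Introduction

RLHF trains a policy on finitely many prompts, and the policy is then used on others. Li et al. (2026) explain this transfer in a model with a linear reward and log-linear policies. Their **feature coverage assumption** places every feature vector within distance $\epsilon_n=O(n^{-1})$ of the column space of the empirical feature covariance $V_S$. Their main result (their Theorem 3) is a dimension-free $\tilde O(n^{-1/2})$ bound on the suboptimality of empirical stationary points.

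Their proof compares the solutions obtained from two neighboring datasets. This takes a perturbation lemma built from Pinsker's inequality, two spectral estimates and an analysis of column spaces. The theorem of Bousquet et al. (2020) then turns stability into generalization, and a concentration inequality completes the argument.

We compare the solution directly with the true parameter. Let $\Delta$ be their difference. Stationarity says that $V_S\Delta=0$. Coverage writes each feature as $\phi=V_Sb+w$ with $\|w\|\le\epsilon_n$. Hence
$$\langle\Delta,\phi\rangle=\langle\Delta,w\rangle .$$
The reward encoded by the learned policy is therefore accurate to $O(\epsilon_n)$ on every prompt, seen or unseen. The regularized objective loses only the square of this error.

We obtain the following results.

- **Empirical stationary points.** The suboptimality is at most $8D^2\epsilon_n^2=O(n^{-2})$, where $D$ bounds the true parameter (Theorem 3). Appendix A contains the entire proof, starting from the definitions. We also give short proofs of exact recovery and of the stability and generalization bounds (Theorems 1 and 2).
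- **Gradient-based algorithms.** After $T$ steps, GA has suboptimality $O(T^{-1}+n^{-2})$ and SGA has suboptimality $\tilde O(T^{-1/2}+n^{-2})$ (Theorems 4 and 5). The earlier rates, for the same step sizes and outputs, were $\tilde O(T^{-1/4}+n^{-1/2})$ and $\tilde O(T^{-1/8}+n^{-1/2})$.

Sections 2 and 3 give the background and the model. Section 4 states the critical lemma. Section 5 applies it to stationary points, and Section 6 to GA and SGA.

## 2. Related Work

**KL-regularized RLHF.** The suboptimality of a policy is known to equal its KL divergence to the optimal Boltzmann policy (see Rafailov et al., 2023). Zhao et al. (2024) bound it by a squared reward error and deduce fast rates. Hong et al. (2026) use an integral form of that bound, and Hamidieh et al. (2026) give the sup-norm form that appears in our Lemma 1. On the optimization side, Ged and Veiga (2023) show that critical points are optimal for realizable log-linear policies. Huang et al. (2026) use the gradient identity to localize gradient ascent on a single prompt.

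Several facts that we use already appear in Li et al. (2026):

- the gradient identity;
- the optimality of stationary points on the training prompts;
- the invariance of the column space of $V_S$, there under a linear independence assumption;
- the non-expansiveness of the updates;
- the use of Hoeffding's inequality at the true parameter.

We prove what we need and claim none of these ingredients as new. Our contribution is the observation that stationarity and coverage bound the suboptimality directly.

**Stability and generalization.** Uniform stability is due to Bousquet and Elisseeff (2002), and Bousquet et al. (2020) prove the high-probability bound on which Li et al. rely. Tang et al. (2026) give PAC-Bayes bounds for a different RLHF model, with a learned reward and a clipped penalty. We know of no earlier proof of the theorem of Li et al. other than their own. Our telescoping argument for GA and SGA is the one familiar from the randomized Kaczmarz method and its relation to stochastic gradient descent (Strohmer and Vershynin, 2009; Needell et al., 2013).

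## 3. Formal Setting

**Notation.** Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. For $M\succeq0$, let $\sigma_{\max}(M)$ be its largest eigenvalue and $\sigma^+_{\min}(M)$ its smallest positive eigenvalue, with $\sigma^+_{\min}(0)=\infty$.

### 3.1 Preliminaries

We use the model of Li et al. (2026). Fix a reference policy $\pi_{\rm ref}$ and features $\phi(x,a)\in\mathbb R^d$ of prompts $x$ and responses $a$. The policies and their values at a prompt are
$$\pi_\theta(a|x)\propto\pi_{\rm ref}(a|x)\,e^{\langle\theta,\phi(x,a)\rangle},\qquad 
f_\theta(x)=\mathbb E_{a\sim\pi_\theta(\cdot|x)}\Big[r(x,a)-\log\frac{\pi_\theta(a|x)}{\pi_{\rm ref}(a|x)}\Big].$$
As in their paper, the KL weight has been absorbed into the reward $r$. For i.i.d. prompts $S=(x_1,\dots,x_n)$, put
$$J(\theta)=\mathbb E_x f_\theta(x),\qquad J_S(\theta)=\frac1n\sum_{i=1}^n f_\theta(x_i).$$
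The following two assumptions hold throughout.

**Assumption 1.** $\|\phi(x,a)\|\le C$ for all $x,a$.

**Assumption 2.** $r(x,a)=\langle\theta^*,\phi(x,a)\rangle$ for some $\theta^*$ with $\|\theta^*\|\le D$.

Let $V_x(\theta)$ be the covariance matrix of $\phi(x,a)$ under $a\sim\pi_\theta(\cdot|x)$, and let $V_S(\theta)=\frac1n\sum_iV_{x_i}(\theta)$. Set $R=3D$. An *empirical stationary point* is a parameter $\theta_S^*$ with $\|\theta_S^*\|\le R$ and $\nabla J_S(\theta_S^*)=0$.

## 4. Suboptimality without Decomposition

We measure suboptimality one prompt at a time.

**Definition 1.** The *pointwise gap*, the *worst-case gap* and the *reward error* of $\theta$ are
$$g_\theta(x)=f_{\theta^*}(x)-f_\theta(x),\qquad G(\theta)=\sup_xg_\theta(x),\qquad u(\theta)=\sup_{x,a}|\langle\theta-\theta^*,\phi(x,a)\rangle| .$$

**Lemma 1.** *For all $\theta$ and $x$,*
$$\nabla_\theta f_\theta(x)=-V_x(\theta)(\theta-\theta^*),\tag{1}$$
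$$0\le g_\theta(x)\le\min\{2u(\theta),\ \tfrac12u(\theta)^2\}.\tag{2}$$

**Suboptimality.** Averaging over $x$ gives $0\le J(\theta^*)-J(\theta)\le G(\theta)$. So it suffices to bound the reward error.

**Generalization error.** The same quantity controls generalization and stability, although the main theorem needs neither. For a deterministic algorithm $S\mapsto\theta_S$, the uniform stability is
$$\mathcal E_{\rm stab}=\sup_{x,S,S'}|f_{\theta_S}(x)-f_{\theta_{S'}}(x)|,$$
where $S$ and $S'$ differ in at most one prompt.

**Corollary 1.** *Every such algorithm has $\mathcal E_{\rm stab}\le\sup_SG(\theta_S)$. Moreover, for $\rho\in(0,1)$, with probability at least $1-\rho$, all $\theta$ simultaneously satisfy*
$$|J_S(\theta)-J(\theta)|\le G(\theta)+DC\sqrt{\frac{2\log(2/\rho)}{n}} .$$

## 5. Suboptimality Gap at Stationary Points

### 5.1 Prompts That Span the Feature Space

When the population covariance is nondegenerate, the true parameter is recovered exactly.

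**Assumption 3.** $\mathbb E_xV_x(\theta^*)\succeq\sigma I$ for some $\sigma>0$.

**Theorem 1.** *Under Assumption 3, let $\rho\in(0,1)$ and $n\ge(C^2/\sigma)\log(d/\rho)$. With probability at least $1-\rho$, the only zero of $\nabla J_S$ in $\mathbb R^d$ is $\theta^*$.*

Theorem 1 of Li et al. assumes nondegeneracy at every $\theta$ and uses a sample size of order $dC^4/\sigma^2$, up to logarithms. The threshold above also follows from the matrix Chernoff bound (Tropp, 2012). Appendix C obtains it by counting dimensions. No later result depends on it.

### 5.2 Prompts That Cover the Features Approximately

The main theorem rests on the following condition, which is Assumption 5 of Li et al. Their linear independence assumption is not needed anywhere.

**Assumption 4 (Feature Coverage).** For all $S,x,a$ we can write
$$\phi(x,a)=V_S(\theta_S^*)\,b_S(x,a)+w_S(x,a),\qquad\|w_S(x,a)\|\le\epsilon_n,$$
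where $\epsilon_n=O(n^{-1})$.

The choice of stationary point is immaterial here, because the column space of $V_S(\theta)$ does not depend on $\theta$ (Appendix B).

**Theorem 2.** *Under Assumption 4, every selection $S\mapsto\theta^*_S$ satisfies*
$$\mathcal E_{\rm stab}=\sup_SG(\theta_S^*)\le\min\{8D\epsilon_n,\ 8D^2\epsilon_n^2\}.$$
*For $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$|J_S(\theta_S^*)-J(\theta_S^*)|\le\mathcal E_{\rm stab}+DC\sqrt{\frac{2\log(2/\rho)}n}=O(n^{-1/2}).$$

The equality explains why stability can be bypassed: in this model the stability coefficient is already the worst-case suboptimality. The $n^{-1/2}$ term comes from estimating the optimal value and plays no part in the quality of the policy, as the main theorem shows.

**Theorem 3 (Main theorem).** *Under Assumption 4, for every dataset $S$,*
$$0\le J(\theta^*)-J(\theta_S^*)\le G(\theta_S^*)\le\min\{8D\epsilon_n,\ 8D^2\epsilon_n^2\}=O(n^{-2}).\tag{3}$$
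*In particular, for all $n\ge1$, $\rho\in(0,1)$ and $\Gamma_1\ge4nR\epsilon_n$,*
$$|J(\theta_S^*)-J(\theta^*)|\le\Big(\frac{\Gamma_1}n+2RC\sqrt{\frac{\Gamma_1}n}\Big)\log n\,\log\frac2\rho+6RC\sqrt{\frac{\log(2/\rho)}n}+3RC\sqrt{\frac{2\log(4/\rho)}n}.\tag{4}$$

Theorem 3 of Li et al. asserts (4) with probability $1-\rho$, for
$$\Gamma_1=4nR\epsilon_n+\sup_{S,S'}\frac{8RC^3\,\sigma_{\max}(V_S(\theta_S^*))}{\sigma^+_{\min}(V_S(\theta_S^*))\,\sigma^+_{\min}(V_S(\theta_{S'}^*))}.$$
So their inequality holds for every sample, and it remains true with the spectral term deleted.

**Remark 1.** Requiring coverage for all datasets is very strong. If the feature map is fixed, take $n$ copies of any one prompt and let $n\to\infty$. This puts every feature in the column space belonging to that prompt, so the residuals can be taken to be zero. Our proofs do not exploit this. The proof of (3) allows any value of $\epsilon_n$ and uses coverage only for the observed $S$. If coverage holds only on an event of high probability, then (3) holds on that event.

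## 6. Suboptimality Gap of Gradient Methods

Starting from a fixed $\theta_1$, the two algorithms are
$$\text{GA: }\ \theta_{t+1}=\theta_t+\eta_t\nabla J_S(\theta_t),\qquad\quad\text{SGA: }\ \theta_{t+1}=\theta_t+\eta_t\nabla_\theta f_{\theta_t}(x_{i_t}).$$
The indices $i_t$ are uniform on $\{1,\dots,n\}$ and independent of each other and of $S$. Following Li et al., the output $\hat\theta$ is an iterate among $\theta_1,\dots,\theta_T$ with the smallest $\|\nabla J_S\|$. Write
$$B=\|\theta_1-\theta^*\|,\qquad\hat\sigma=\sigma^+_{\min}(V_S(\hat\theta)),\qquad L_f=8RC^3+C^2 .$$
Their initialization $\|\theta_1\|\le D$ gives $B\le2D$. The constant $L_f$ sets their step sizes, and we use only that $L_f\ge C^2$.

The first lemma extends the main argument to nonzero gradients. The second bounds the gradient without a smoothness estimate.

**Lemma 2.** *Under Assumption 4, for every $\theta$,*
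$$u(\theta)\le\epsilon_n\|\theta-\theta^*\|+C\min\Big\{\|\theta-\theta^*\|,\ \frac{\|\nabla J_S(\theta)\|}{\sigma^+_{\min}(V_S(\theta))}\Big\}.$$

**Lemma 3.** *Fix $S$ and deterministic step sizes $0<\eta_t\le C^{-2}$. Then $\|\hat\theta-\theta^*\|\le B$ and*
$$\|\nabla J_S(\hat\theta)\|^2\le\frac{\kappa B^2C^2}{\sum_{t\le T}\eta_t}.$$
*For GA this holds with $\kappa=1$. For SGA and any $\rho'\in(0,1)$, it holds with $\kappa=2\log(e/\rho')$ with probability at least $1-\rho'$.*

### 6.1 The Gap under GA

**Theorem 4.** *Under Assumption 4, GA with $\eta_t=1/L_f$ satisfies, for every $S$,*
$$0\le J(\theta^*)-J(\hat\theta)\le G(\hat\theta)\le\min\Big\{2B\Big(\epsilon_n+C\sqrt{\delta/\hat\sigma}\Big),\ B^2\Big(\epsilon_n^2+\frac{C^2\delta^2}{\hat\sigma^2}\Big)\Big\},\tag{5}$$
*where $\delta^2=C^2L_f/T$.*

The rates of Li et al. treat
$$\Gamma=\sup_S\frac{\sigma_{\max}(V_S(\theta_S^*))}{\sigma^+_{\min}(V_S(\theta^*_S))\,\hat\sigma}\ \ge\ \frac1{\hat\sigma}$$
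as a constant. The first bound in (5) is $O(\sqrt\Gamma\,T^{-1/4}+n^{-1})$, which gives their Theorem 5 with no worse dependence on $\Gamma$. The second is $O(\Gamma^2T^{-1}+n^{-2})$. Corollary 1 then gives the stability and generalization rates of their Theorem 4.

### 6.2 The Gap under SGA

**Theorem 5.** *Under Assumption 4, run SGA with $\eta_t=1/(2L_f\sqrt t)$. For every $S$ and $\rho'\in(0,1)$, with probability at least $1-\rho'$ over the indices, (5) holds with*
$$\delta^2=\frac{4C^2L_f\log(e/\rho')}{\sqrt T}.$$

Now the first bound is $\tilde O(\sqrt\Gamma\,T^{-1/8}+n^{-1})$, which gives their Theorem 7. The second is $\tilde O(\Gamma^2T^{-1/2}+n^{-2})$. Corollary 1 gives the generalization rate of their Theorem 6 with probability at least $1-\rho-\rho'$. We neither need nor re-derive the randomized stability estimate that they use to reach it.

## 7. Concluding Discussion

In this model, stationarity makes the parameter error orthogonal to the directions seen in training, and coverage makes every feature nearly a combination of those directions. These two facts prove the theorem of Li et al. with a faster rate. Like the original, the argument requires exact and realizable rewards. With noisy or misspecified rewards, $\theta^*$ need not be stationary for the empirical objective, and a different analysis is needed.

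## Impact Statement

This work is theoretical. Its faster rates reflect the strength of the coverage and realizability assumptions and should not be read as guarantees for deployed language models.

# Appendix

## A. The Critical Lemma and the Main Theorem

This appendix does not depend on the others.

**Proof of Lemma 1.** Fix $x$ and put
$$\Delta=\theta-\theta^*,\qquad h(a)=\langle\Delta,\phi(x,a)\rangle,\qquad\psi(\theta)=\log\mathbb E_{\pi_{\rm ref}}e^{\langle\theta,\phi(x,a)\rangle}.$$
The features are bounded, so we may differentiate under the expectation to get $\nabla\psi(\theta)=\mathbb E_{\pi_\theta}\phi$ and $\nabla^2\psi(\theta)=V_x(\theta)$. Since $\log(\pi_\theta/\pi_{\rm ref})=\langle\theta,\phi\rangle-\psi(\theta)$,
$$f_\theta(x)=\psi(\theta)-\langle\theta-\theta^*,\nabla\psi(\theta)\rangle.\tag{6}$$
Differentiating (6) gives (1). Integrating (1) along the segment from $\theta^*$ to $\theta$ gives
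$$g_\theta(x)=\int_0^1s\,\operatorname{Var}_{\pi_{\theta^*+s\Delta}}(h)\,ds .$$
This lies in $[0,\frac12u(\theta)^2]$ because $|h|\le u(\theta)$. Finally, (6) also gives
$$g_\theta(x)=\psi(\theta^*)-\psi(\theta)+\mathbb E_{\pi_\theta}h=\log\mathbb E_{\pi_\theta}e^{-h}+\mathbb E_{\pi_\theta}h\le2u(\theta).\tag{7}$$
∎

**Proof of Theorem 3.** Let $\Delta=\theta_S^*-\theta^*$ and $V=V_S(\theta_S^*)$, so that $\|\Delta\|\le R+D=4D$. By (1), stationarity means $V\Delta=0$. Since $V$ is symmetric, Assumption 4 gives, for all $x,a$,
$$|\langle\Delta,\phi(x,a)\rangle|=|\langle V\Delta,b_S(x,a)\rangle+\langle\Delta,w_S(x,a)\rangle|\le4D\epsilon_n .$$
Thus $u(\theta_S^*)\le4D\epsilon_n$, and (2) proves (3).

Inequality (4) is a comparison of constants.

- If $n\ge3$, its first term is at least $12(\log3)(\log2)D\epsilon_n\ge8D\epsilon_n$, so (3) applies.
- If $n\le2$, its second term is at least $18DC\sqrt{(\log2)/2}\ge8DC$. The gap is at most $8DC$, by (2) and $u(\theta_S^*)\le4DC$. ∎

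## B. Two Properties of $V_S(\theta)$ and the Proof of Corollary 1

For every vector $v$,
$$v^\top V_S(\theta)v=\frac1n\sum_i\operatorname{Var}_{\pi_\theta(\cdot|x_i)}\langle v,\phi(x_i,a)\rangle .$$
This has two consequences, which also hold for each $V_x(\theta)$.

**(P1)** $0\preceq V_S(\theta)\preceq C^2I$.

**(P2)** A vector $v$ lies in $\ker V_S(\theta)$ exactly when each function $\langle v,\phi(x_i,\cdot)\rangle$ is almost surely constant. All the policies $\pi_\theta(\cdot|x_i)$ have the same null sets. So the kernel does not depend on $\theta$, and neither does its orthogonal complement, the column space.

**Proof of Corollary 1.** We have $f_{\theta_S}(x)-f_{\theta_{S'}}(x)=g_{\theta_{S'}}(x)-g_{\theta_S}(x)$. Both gaps lie in $[0,\sup_SG(\theta_S)]$, which proves the first claim. For the second, write
$$J_S(\theta)-J(\theta)=\Big[\mathbb E_xg_\theta(x)-\frac1n\sum_ig_\theta(x_i)\Big]+\big[J_S(\theta^*)-J(\theta^*)\big].$$
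The first bracket is a difference of two numbers in $[0,G(\theta)]$. The second does not involve $\theta$, and $|f_{\theta^*}(x)|=|\psi(\theta^*)|\le DC$ by (6). Hoeffding's inequality (1963) says that the mean of $n$ i.i.d. variables in $[-M,M]$ is within $M\sqrt{2\log(2/\rho)/n}$ of its expectation with probability at least $1-\rho$. Apply it with $M=DC$. ∎

## C. Remaining Proofs for Section 5

**Proof of Theorem 1.** Let $Q_i$ be the orthogonal projection onto $\bigcap_{j\le i}\ker V_{x_j}(\theta^*)$, and let $k_i$ be its rank, with $k_0=d$. The positive semidefinite matrix $Q_iV_{x_{i+1}}(\theta^*)Q_i$ has rank $k_i-k_{i+1}$, because its kernel inside the range of $Q_i$ is the range of $Q_{i+1}$. By (P1), its trace is at most $C^2(k_i-k_{i+1})$. By Assumption 3, its expected trace given $x_1,\dots,x_i$ is at least $\sigma k_i$. Hence
$$\mathbb P(k_n>0)\le\mathbb Ek_n\le d(1-\sigma/C^2)^n\le\rho .$$
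If $k_n=0$, then (P2) makes every $V_S(\theta)$ invertible. By (1), $\nabla J_S$ then vanishes only at $\theta^*$. ∎

**Proof of Theorem 2.** Given Theorem 3 and Corollary 1, it remains to show that $g_{\theta_S^*}(x)\le\mathcal E_{\rm stab}$ for all $S$ and $x$. Form $S'$ by replacing one prompt of $S$ with $x$. By (1) and (P2), the function $\langle\theta^*_{S'}-\theta^*,\phi(x,\cdot)\rangle$ is almost surely constant. The identity in (7) then gives $g_{\theta_{S'}^*}(x)=0$. Therefore
$$g_{\theta_S^*}(x)=f_{\theta^*_{S'}}(x)-f_{\theta^*_S}(x)\le\mathcal E_{\rm stab}.$$
∎

**Remark 2.** We compare constants with Theorem 2 of Li et al. Their stability bound follows from $8D\epsilon_n\le\Gamma_1/n$. Their generalization bound is
$$\mathcal E_{\rm stab}\log n\,\log(1/\rho)+6RC\sqrt{\log(1/\rho)/n}.$$
For $\rho\le1/e$, it follows from ours term by term if $n\ge3$, and from $|J_S-J|\le8DC+2DC$ if $n\le2$.

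Some restriction on $\rho$ is necessary for that expression, since it tends to zero as $\rho\to1$. For example, take $n=d=\theta^*=1$, uniform $x\in\{1,2\}$, a uniform reference policy on $a=\pm1$, and $\phi=ax$. Then the generalization error always equals $\frac12\log(\cosh2/\cosh1)>0$. Theorem 3 needs no such restriction.

## D. Proofs for Section 6

**Proof of Lemma 2.** Let $\Delta=\theta-\theta^*$, and let $P$ be the orthogonal projection onto the common column space in (P2). By Assumption 4, $(I-P)\phi=(I-P)w_S$ has norm at most $\epsilon_n$. So
$$|\langle\Delta,\phi\rangle|\le|\langle\Delta,(I-P)\phi\rangle|+|\langle P\Delta,\phi\rangle|\le\epsilon_n\|\Delta\|+C\|P\Delta\|.$$
We have $\|P\Delta\|\le\|\Delta\|$ and $\|P\Delta\|\le\|V_S(\theta)\Delta\|/\sigma^+_{\min}(V_S(\theta))$. By (1), $\|V_S(\theta)\Delta\|=\|\nabla J_S(\theta)\|$. ∎

**Proof of Lemma 3.** If $B=0$, every iterate equals $\theta^*$, so assume $B>0$. Put $\Delta_t=\theta_t-\theta^*$. By (1),
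$$\Delta_{t+1}=(I-M_t)\Delta_t,$$
where $M_t=\eta_tV_S(\theta_t)$ for GA and $M_t=\eta_tV_{x_{i_t}}(\theta_t)$ for SGA. By (P1), $0\preceq M_t\preceq I$. Hence $(I-M_t)^2\preceq I-M_t$, and
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\Delta_t^\top M_t\Delta_t .$$
Thus $\|\Delta_t\|\le B$ for all $t$, and the numbers $Y_t=\Delta_t^\top M_t\Delta_t/B^2\ge0$ satisfy $\sum_{t\le T}Y_t\le1$.

Let $m_t=\eta_t\Delta_t^\top V_S(\theta_t)\Delta_t/B^2$. By the choice of $\hat\theta$ and the inequality $V_S^2\preceq C^2V_S$,
$$\|\nabla J_S(\hat\theta)\|^2\sum_{t\le T}\eta_t\le\sum_{t\le T}\eta_t\|V_S(\theta_t)\Delta_t\|^2\le B^2C^2\sum_{t\le T}m_t .$$
It remains to show that $\sum_tm_t\le\kappa$. For GA this holds because $m_t=Y_t$.

For SGA, $m_t=\mathbb E[Y_t\mid i_1,\dots,i_{t-1}]$, and we use the standard Chernoff argument. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E[e^{m_t/2-Y_t}\mid i_1,\dots,i_{t-1}]\le e^{m_t/2}(1-m_t/2)\le1 .$$
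Iterating this and using $\sum_tY_t\le1$ gives $\mathbb E\exp(\frac12\sum_tm_t)\le e$. By Markov's inequality, $\sum_tm_t\le2\log(e/\rho')$ with probability at least $1-\rho'$. ∎

**Proof of Theorems 4 and 5.** Both step size rules satisfy $\eta_t\le C^{-2}$. Their sums over $t\le T$ are $T/L_f$ for GA and at least $\sqrt T/(2L_f)$ for SGA. So Lemma 3 gives $\|\nabla J_S(\hat\theta)\|\le B\delta$, with the stated probability in the case of SGA. Lemma 2 then gives
$$u(\hat\theta)\le B\big(\epsilon_n+C\min\{1,\delta/\hat\sigma\}\big).$$
Insert this in (2). The first bound in (5) follows from $\min\{1,z\}\le\sqrt z$, and the second from $\frac12(y+z)^2\le y^2+z^2$. ∎
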